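# A Short Convergence Proof for Iterated Best Response in Mixed-Traffic Lane Changing under an HDV Ordering Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Li, Chavez Armijos and Cassandras on the convergence of iterated best response (IBR) for a lane change involving two Connected Autonomous Vehicles (CAVs) and one Human Driven Vehicle (HDV). As in their theorem, the horizon and safe distance are fixed, best responses exist and are unique, and the driver's risk function is convex and non-increasing. They also assume that whenever a vehicle's terminal position advances between iterations, its whole trajectory does. We need this only for the HDV, and we drop their assumption on the initial states. The proof rests on one elementary inequality for convex functions, used once for the CAVs and once for the HDV. It gives uniform convergence of all three trajectories. Under the same assumptions, we also show that the limit is an equilibrium.

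## 1. Introduction

A Connected Autonomous Vehicle (CAV) that changes lanes in front of a Human Driven Vehicle (HDV) must anticipate a reaction that depends on its own plan. Iterated best response (IBR) handles this dependence by optimizing one vehicle at a time, which raises the question of whether the plans settle. When vehicles interact only through shared constraints, the total cost is a potential for the iteration, as in Käfer et al. (2026). For supermodular games, Topkis (1979) and Milgrom and Roberts (1990) obtain convergence results from the monotonicity of best responses.

Li et al. (2023) introduced a game in which CAV $C$ merges between an HDV $H$ and a leading CAV 1, and left the convergence of IBR open. Neither approach above applies directly. The HDV bears a risk cost that the CAVs do not share, and admissible position trajectories are not closed under pointwise maxima and minima. Convergence is Theorem 1 of Li et al. (2024), whose proof is the only earlier one we know. It uses three lemmas. The central one splits the HDV cost into energy, speed and risk terms, determines the sign of the change in each, and reaches a contradiction with the convexity of the risk function.

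In this paper, we keep their idea of comparing consecutive iterations through convexity, but organize the whole proof around an *exchange* between two optimal solutions. If the exchanged pair is feasible and its total cost is no larger, uniqueness forces the exchange to change nothing. Such arguments are standard in monotone comparative statics (Topkis, 1978). The exchange we use for the CAVs is a continuous-time form of translation submodularity (Murota, 2003). It acts on speed profiles, whose lattice structure Consolini et al. (2018) used for minimum-time planning. No result from these works is needed below. The contributions are as follows.

1. We prove the convergence theorem from a single lemma. The HDV's energy and speed costs cancel in the exchange, so the term-by-term analysis disappears, together with the assumption on initial states used there.
2. The lemma proves the ordering of CAV trajectories that Li et al. (2024) assume. Ordering remains an assumption for the HDV, and only when its terminal position increases.
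3. Separately, and under the same assumptions, we verify that the limit is an equilibrium.

Section 2 gives the model and assumptions, Section 3 proves convergence, Section 4 identifies the limit, and Section 5 concludes.

## 2. Problem Formulation

The setting is that of Section 3.1.4 of Li et al. (2024): longitudinal motion without disturbances, a constant safe distance $L$, and a fixed time interval, which we write as $[0,T]$. Inequalities between functions are pointwise on $[0,T]$.

### 2.1. Vehicle Dynamics

A trajectory $x$ of vehicle $i\in\{1,C,H\}$ is *admissible* if it has that vehicle's prescribed initial position and speed, $\dot x$ is Lipschitz, and

$$
v_{i,\min}\le \dot x\le v_{i,\max},\qquad u_{i,\min}\le \ddot x\le u_{i,\max}\quad\text{a.e.},
$$

where $u_{i,\min}<0<u_{i,\max}$. These trajectories form a convex set $\mathcal X_i$. It has a slowest member $\underline x_i$, which brakes fully until it reaches $v_{i,\min}$, and a fastest member $\overline x_i$, which accelerates fully until it reaches $v_{i,\max}$.

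### 2.2. Iterated Best Response Process

All weights below are non-negative. Given a required terminal position $r$, CAV $i\in\{1,C\}$ solves

$$
\textbf{OCP}_i(r):\qquad \min_{x\in\mathcal X_i,\ x(T)\ge r}\ F_i(x),\qquad F_i(x):=\int_0^T\frac{\alpha_u}{2}\ddot x^2\,dt+\alpha_v\big(\dot x(T)-v_{d,i}\big)^2 .
$$

Let $h_k$, $c_k$ and $\ell_k$ be the trajectories of $H$, $C$ and the leader 1 in iteration $k$, and set $p_k:=h_k(T)$. The process starts from admissible $c_1,\ell_1$, whose choice will not matter. For $k\ge1$, the trajectory $h_k$ solves

$$
\textbf{OCP-HDV}:\qquad \min_{h\in\mathcal X_H,\ h\le \ell_k-L}\ J_k(h),
$$

$$
J_k(h):=\int_0^T\Big[\frac{\beta_u}{2}\ddot h^2+\beta_v(\dot h-v_{d,H})^2+\beta_s\,s(c_k-h)\Big]dt .
$$

The risk function $s:\mathbb R\to\mathbb R$ is non-increasing, as in the original model. Next, $c_{k+1}$ solves $\textbf{OCP}_C(p_k+L)$, and then $\ell_{k+1}$ solves $\textbf{OCP}_1(c_{k+1}(T)+L)$.

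**Assumption 1.** Every problem arising in the process has exactly one solution.

**Assumption 2.** The function $s$ is convex.

**Assumption 3.** If $p_{k+1}>p_k$, then $h_{k+1}\ge h_k$.

These follow from Assumptions 2, 3 and 4 of Li et al. (2024), respectively. Their Assumption 1, on the initial states, is not used.

## 3. Convergence Analysis of the IBR Process

Both exchanges use the following fact. If $\varphi$ is convex, and $b,b'$ lie between $a$ and $a'$ with $b+b'=a+a'$, then

$$
\varphi(b)+\varphi(b')\le\varphi(a)+\varphi(a'). \tag{1}
$$

To see this, write $b=\lambda a+(1-\lambda)a'$ and $b'=(1-\lambda)a+\lambda a'$, and add the two convexity inequalities.

**Lemma 1.** *Let $i\in\{1,C\}$ and $r\le r'$. If $\mathbf{OCP}_i(r)$ and $\mathbf{OCP}_i(r')$ have unique solutions $x$ and $z$, respectively, then $x\le z$.*

***Proof:*** Given in the Appendix.

The next statement contains Theorem 1 of Li et al. (2024), where convergence in finitely many iterations means reaching any prescribed tolerance.

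**Theorem 1.** *Under Assumptions 1–3, the sequences $h_k,c_k,\ell_k$ converge uniformly to limits $h^*,c^*,\ell^*$. That is, for every $\epsilon>0$ there is $K$ such that, for all $k\ge K$ and $t\in[0,T]$,*

$$
|h_k(t)-h^*(t)|<\epsilon,\qquad |c_k(t)-c^*(t)|<\epsilon,\qquad |\ell_k(t)-\ell^*(t)|<\epsilon .
$$

***Proof:*** Apply Lemma 1 to CAV $C$ and then to CAV 1. For $k\ge2$, this gives

$$
p_k\le p_{k-1}\quad\Longrightarrow\quad c_{k+1}\le c_k\ \text{ and }\ \ell_{k+1}\le \ell_k, \tag{2}
$$

and likewise with all three inequalities reversed. The members of $\mathcal X_i$ share an initial value and a Lipschitz constant, so any eventually monotone sequence of them converges uniformly.

**Case 1: $p_k>p_{k-1}$ for all $k\ge2$.** By Assumption 3 and the reversed form of (2), all three sequences are non-decreasing from $k=2$ on. Hence they converge.

**Case 2: $p_k\le p_{k-1}$ for some $k\ge2$.** We claim that $p_{k+1}\le p_k$. Otherwise, Assumption 3 and (2) give

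$$
h_k\le h_{k+1}\le \ell_{k+1}-L\le \ell_k-L,
$$

so $h_k$ and $h_{k+1}$ are both feasible in iterations $k$ and $k+1$. Exchange them. The sum of their energy and speed costs is unchanged. The new gaps $c_k-h_{k+1}$ and $c_{k+1}-h_k$ lie between the old gaps $c_{k+1}-h_{k+1}$ and $c_k-h_k$, and have the same sum. Thus (1) with $\varphi=s$ yields

$$
J_k(h_{k+1})+J_{k+1}(h_k)\le J_k(h_k)+J_{k+1}(h_{k+1}).
$$

The right side is the sum of the two minimum values, so $h_{k+1}$ is also optimal in iteration $k$. Uniqueness gives $h_{k+1}=h_k$, contradicting $p_{k+1}>p_k$. This proves the claim. By induction and (2), $c_k$ and $\ell_k$ are non-increasing from some index $k_0$ on, and so they converge.

For $h_k$, we use the classical midpoint argument for minimizers over nested convex sets. Put $m_k:=J_k(h_k)$ and let $j>k\ge k_0$. Since $\ell_j\le\ell_k$, the trajectory $h_j$ is feasible in iteration $k$. Since $c_j\le c_k$ and $s$ is non-increasing, we get $m_k\le J_k(h_j)\le m_j$. States and controls are bounded, so $m_k$ is bounded and hence converges. With $e:=h_j-h_k$, feasibility of the midpoint and convexity of $s$ give

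$$
m_k\le J_k\Big(\frac{h_k+h_j}{2}\Big)\le\frac{m_k+m_j}{2}-\frac14\int_0^T\Big[\frac{\beta_u}{2}\ddot e^2+\beta_v\dot e^2\Big]dt .
$$

The integral therefore tends to zero as $j,k\to\infty$. As $e(0)=\dot e(0)=0$, we have $\|e\|_\infty\le T^{1/2}\|\dot e\|_{L^2}\le T^{3/2}\|\ddot e\|_{L^2}$. So $h_k$ is uniformly Cauchy if $\beta_u+\beta_v>0$. If $\beta_u=\beta_v=0$, then $\underline x_H$ is feasible and optimal in every iteration, so $h_k=\underline x_H$ for all $k$. $\blacksquare$

**Remark.** Li et al. (2024) state their ordering assumption for increasing terminal positions, but the proof of their Lemma 3 also applies it to decreasing ones. If that reading is granted, $h_k$ is eventually monotone in Case 2 as well (once $p_k=p_{k-1}$, the process is constant by uniqueness). The midpoint argument can then be omitted. We include it so that only the stated direction is needed.

## 4. Equilibrium Property of the Limit

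The convergence proof is complete. We now show that each limit trajectory is a best response to the other two. The argument follows the usual scheme for the stability of minimizers (Mosco, 1969). Let $J^*$ denote $J_k$ with $c^*$ in place of $c_k$.

**Theorem 2.** *Under Assumptions 1–3, $c^*$ solves $\mathbf{OCP}_C(h^*(T)+L)$, $\ell^*$ solves $\mathbf{OCP}_1(c^*(T)+L)$, and $h^*$ minimizes $J^*$ over $\{h\in\mathcal X_H:h\le\ell^*-L\}$.*

***Proof:*** Positions converge uniformly and accelerations are bounded. Hence speeds converge uniformly, by the Arzelà–Ascoli theorem, and accelerations converge weakly in $L^2$. The limits are therefore admissible and satisfy the limiting safety constraints. By weak lower semicontinuity of the $L^2$ norm, each vehicle's cost at the limit is at most the lower limit of its optimal costs.

Let $z$ be feasible for one vehicle's limiting problem. It suffices to construct trajectories $z_\sigma$, $0<\sigma<1$, each feasible in all sufficiently late iterations, whose costs in the limiting problem tend to that of $z$ as $\sigma\to0$. Indeed, we may then compare the $k$-th solution with $z_\sigma$, let $k\to\infty$, and let $\sigma\to0$.

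**Case 1: CAV $i$.** Let $r_k\to r^*$ be its required terminal positions, and set $z_\sigma:=(1-\sigma)z+\sigma\overline x_i$. If $z(T)=\overline x_i(T)$, then $z_\sigma(T)=\overline x_i(T)\ge r_k$, because every iteration is feasible. Otherwise $z_\sigma(T)>z(T)\ge r^*$, so $z_\sigma(T)\ge r_k$ for large $k$. In both cases $F_i(z_\sigma)\to F_i(z)$.

**Case 2: the HDV.** Let $\underline v$ be the speed of $\underline x_H$, and let $z_\sigma\in\mathcal X_H$ have speed $\max\{\dot z-\sigma,\underline v\}$. Let $\tau$ be the first time at which $\dot z-\underline v=\sigma$, with $\tau=T$ if there is none.

On $[0,\tau]$, we have $z_\sigma=\underline x_H\le h_k\le\ell_k-L$. If $\tau<T$, then $z-z_\sigma$ is non-decreasing and positive at $\tau$. Since $z\le\ell^*-L$ and $\ell_k\to\ell^*$ uniformly, $z_\sigma\le\ell_k-L$ also holds on $[\tau,T]$ for large $k$.

As $\sigma\to0$, the position and speed of $z_\sigma$ converge uniformly to those of $z$. The accelerations are bounded and agree a.e. outside the set $\{0<\dot z-\underline v\le\sigma\}$, whose measure tends to zero. Hence $J^*(z_\sigma)\to J^*(z)$. $\blacksquare$

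## 5. Conclusions and Future Work

For a fixed horizon and constant safe distance, Assumptions 1–3 imply that the IBR process converges uniformly to an equilibrium. The mechanism is that the CAVs respond monotonically to the HDV's terminal position, and once that position fails to increase, it never increases again. We have not determined whether Assumption 3 can be removed. Speed-dependent safe distances and non-convex risk functions also remain outside both the original theorem and this one.

## Appendix A. Proof of Lemma 1

If $x(T)\ge r'$, each of $x,z$ is feasible for the other's problem, so $x=z$ by uniqueness. (This comparison of endpoints underlies Lemma 2 of Li et al. (2024).) We may thus assume $x(T)<r'\le z(T)$.

Write $v=\dot x$ and $w=\dot z$. For $\sigma\ge0$, set

$$
\eta:=\max\{w-v-\sigma,\,0\},\qquad \tilde v:=w-\eta,\qquad \tilde w:=v+\eta .
$$

The integral $\int_0^T\eta\,dt$ is continuous in $\sigma$, is at least $z(T)-x(T)$ at $\sigma=0$, and vanishes for large $\sigma$. Choose $\sigma$ so that it equals $z(T)-x(T)$. The trajectories $\tilde x,\tilde z$ that start at $x(0)$ and have speeds $\tilde v,\tilde w$ then satisfy $\tilde x(T)=x(T)$ and $\tilde z(T)=z(T)$.

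At every time, $\tilde v$ and $\tilde w$ lie between $v$ and $w$ and have the same sum. The new pair of accelerations equals $(\dot v,\dot w)$ a.e. on $\{\eta>0\}$, and $(\dot w,\dot v)$ a.e. on $\{\eta=0\}$. Hence $\tilde x$ and $\tilde z$ are admissible, and the total energy is unchanged. Applying (1) to the terminal speed penalty gives

$$
F_i(\tilde x)+F_i(\tilde z)\le F_i(x)+F_i(z).
$$

Since $\tilde x$ and $\tilde z$ are feasible for $\textbf{OCP}_i(r)$ and $\textbf{OCP}_i(r')$, respectively, both are optimal. Uniqueness gives $v=\tilde v\le w$, and integration gives $x\le z$. $\blacksquare$
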